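\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\DUC}{\mathsf{DUC}}
\newcommand{\CDUC}{\mathsf{CDUC}}
\newcommand{\DOC}{\mathsf{DOC}}
\newcommand{\M}[1]{\mathcal{M}_{#1}(\mathbb{C})}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\title{Random covariant quantum channels via Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
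Nechita and Park found regimes of the system dimension $d$ and the environment dimension $s$ in which random quantum channels with diagonal unitary or orthogonal covariance are PPT, not PPT, or entanglement breaking. We give a short proof of their theorem without Weingarten calculus. One estimate for quadratic forms, applied to the Gram--Schmidt decomposition of a Gaussian matrix, reduces the problem to independent random variables. We also recover their results on compositions of channels. Finally, using two classical bounds on extreme eigenvalues, we show that random diagonal orthogonal covariant channels are, almost surely as $d\to\infty$, PPT if $\liminf s/d>4$ and entanglement breaking if $\liminf s/d>16$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum channel is a completely positive, trace preserving map $\Phi:\M{d}\to\M{d}$. It is called \emph{PPT} if the partial transpose $J(\Phi)^\Gamma$ of its Choi matrix is positive semidefinite, and \emph{entanglement breaking} (EB) if $J(\Phi)$ is separable. For a random channel, defined by a Haar-distributed isometry $V:\CC^d\to\CC^d\otimes\CC^s$ \cite{KNP21}, these properties appear once the environment dimension $s$ is large enough. In the case of the PPT property, Aubrun's work \cite{Aub12} places the transition at $s\sim4d^2$.

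Nechita and Park \cite{NP24} studied how the transition moves when the channel is averaged, or \emph{twirled}, over a group. Their main results concern the diagonal unitary and diagonal orthogonal groups. Twirling then produces three random channels: a diagonal unitary covariant channel $\Phi_\DUC$, a conjugate diagonal unitary covariant channel $\Phi_\CDUC$, and a diagonal orthogonal covariant channel $\Phi_\DOC$.

This paper makes two contributions:
\begin{itemize}
\item \emph{A simpler proof}: we derive the main results of \cite{NP24} from an entrywise comparison of $V$ with a Gaussian matrix.
\item \emph{Sharper thresholds}: the same comparison yields the PPT and EB properties for $s$ linear in $d$.
\end{itemize}
The following table lists sufficient conditions on $s$, for any fixed $\epsilon>0$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|c|c|}
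\hline
 & Not PPT & PPT in \cite{NP24} & PPT here & EB in \cite{NP24} & EB here\\
\hline\hline
DUC & $s$ fixed & $s\gtrsim d^{\epsilon}$ & $s\gtrsim d^{\epsilon}$ & $s\gtrsim d^{2+\epsilon}$ & $s\ge(4+\epsilon)d$\\
\hline
CDUC & $s\le(4-\epsilon)d$ & $s\gtrsim d^{1+\epsilon}$ & $s\ge(4+\epsilon)d$ & $s\gtrsim d^{2+\epsilon}$ & $s\ge(4+\epsilon)d$\\
\hline
DOC & $s\le(4-\epsilon)d$ & $s\gtrsim d^{1+\epsilon}$ & $s\ge(4+\epsilon)d$ & $s\gtrsim d^{2+\epsilon}$ & $s\ge(16+\epsilon)d$\\
\hline
\end{tabular}
\end{center}

\medskip

Throughout, $s=s(d)$ and $d\to\infty$. A property holds \emph{almost surely} if, with probability one, it holds for all large $d$. The joint law of the samples for different $d$ is arbitrary. The first statement is \cite[Theorem A]{NP24}, with items (1) and (3) slightly strengthened and the limits in item (4) made explicit.

\begin{mainthm}\label{thmA}
Let $\epsilon,c>0$ be constants. Each of the following conclusions holds almost surely.
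\begin{enumerate}
\item For fixed $s$, the channel $\Phi_\DUC$ is not PPT. In particular, $\PP(\Phi_\DUC\text{ is PPT})\to0$.
\item For $s\gtrsim d^\epsilon$, the channel $\Phi_\DUC$ is PPT.
\item For $s/d\to0$, and more generally for $\limsup s/d<4$, neither $\Phi_\CDUC$ nor $\Phi_\DOC$ is PPT.
\item Let $s\sim cd$ and $\Phi\in\{\Phi_\CDUC,\Phi_\DOC\}$. For $c<4$, $\Phi$ is not PPT. For $c>4$, the empirical spectral distribution of $dJ(\Phi)^\Gamma$ converges in moments to $\delta_1$, and that of its block on $\operatorname{span}\{|ii\ra\}$ converges in moments to the semicircle law on $[1-2/\sqrt c,\,1+2/\sqrt c]\subset(0,\infty)$.
\item For $s\gtrsim d^{1+\epsilon}$, both $\Phi_\CDUC$ and $\Phi_\DOC$ are PPT.
\item For $s\gtrsim d^{2+\epsilon}$, all three channels are EB.
\end{enumerate}
\end{mainthm}

The only earlier proof we know is that of \cite{NP24}. It expands moments by the graphical Weingarten calculus, identifies the leading terms through inequalities for pairs of permutations, and treats the regimes of $s$ separately.

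We instead obtain $V$ from a Gaussian matrix $G=VR$ by Gram--Schmidt orthonormalization. The entries of the Choi matrix are quadratic forms in the columns of $V$, so they are easy to bound. Since $R$ is independent of $V$, \emph{the same bound} controls the error made in replacing $V$ by a multiple of $G$. After this replacement, the only large block of the partial transpose is a shifted Wigner matrix. For small $s$ the error is too large on the whole block, but it is small on a suitable corner, which suffices to rule out positivity. Our proof of Theorem \ref{thmA} uses only elementary probability and Wigner's semicircle law, whose short proof we include.

The Gram--Schmidt coupling is a classical tool; see \cite{Jia06,MT07,GPV14}. Its consequence for corners of fixed size is used in \cite{NP24} to prove item (1), and our proof of that item follows theirs in testing disjoint pairs of indices.

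The second statement is \cite[Theorem B]{NP24}. It is motivated by the PPT$^2$ problem, which asks when a composition of two PPT channels is EB.

\begin{mainthm}\label{thmB}
\leavevmode
\begin{enumerate}
\item Let $\Phi_1,\Phi_2$ be PPT DOC channels on $\M{d}$, at least one of which is DUC or CDUC. Then $\Phi_1\circ\Phi_2$ is EB.
\item Let $\Phi_1,\Phi_2$ be random DOC channels, with any joint law, whose environment dimensions satisfy $s_i\gtrsim d^{t_i}$ for constants $t_1,t_2>0$. Then $\Phi_1\circ\Phi_2$ is almost surely EB.
\end{enumerate}
\end{mainthm}

Item (2) follows at once from our entry bounds. Item (1) is deterministic and already has a short proof \cite{SN22,NP24}, which we recall for completeness and do not claim to simplify. For recent results on compositions of general DOC maps, see \cite{GNP26}.

Whether $\Phi_\CDUC$ and $\Phi_\DOC$ are actually PPT for $c>4$ was left open in \cite{NP24}. Our last result answers this question and lowers the EB bound from $d^{2+\epsilon}$ to order $d$. It is not used in the proofs of Theorems \ref{thmA} and \ref{thmB}.

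\begin{mainthm}\label{thmC}
If $\liminf s/d>4$, then almost surely $\Phi_\DUC$ and $\Phi_\CDUC$ are EB and $\Phi_\DOC$ is PPT. If $\liminf s/d>16$, then $\Phi_\DOC$ is almost surely EB.
\end{mainthm}

Section \ref{sec:background} describes the channels and the Gaussian model. Sections \ref{sec:DOC}, \ref{sec:PPT2} and \ref{sec:linear} prove Theorems \ref{thmA}, \ref{thmB} and \ref{thmC}, respectively. Appendix \ref{app} proves the two estimates used in Section \ref{sec:DOC}.

\section{Diagonal covariant quantum channels}\label{sec:background}

We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm, and $\|X\|_2$ for the Hilbert--Schmidt norm. Inner products are linear in the second variable, and $e_i=|i\ra$ is the standard basis. The matrix $\mathring X$ is $X$ with its diagonal set to zero, and $X^{[k]}$ is the upper left $k\times k$ corner of $X$.

\subsection{Covariant channels}

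The Choi matrix of $\Phi$ is $J=J(\Phi)=\sum_{i,j}\Phi(|i\ra\la j|)\otimes|i\ra\la j|$. The DUC, CDUC and DOC twirlings average $J$ under conjugation by $U\otimes\overline U$, $U\otimes U$ and $O\otimes O$, respectively. Here $U$ is a uniformly random diagonal unitary matrix and $O$ is a uniformly random diagonal sign matrix. A channel is called DUC, CDUC or DOC if the corresponding twirling fixes it.

An entry of $J$ survives the average exactly when its phases or signs cancel. Hence, as in \cite{SN21}, the DOC twirling of $J$ is
\begin{equation}\label{eq:X}
X(A,B,C)=\sum_{i,j}A_{ij}|ij\ra\la ij|+\sum_{i\ne j}B_{ij}|ii\ra\la jj|+\sum_{i\ne j}C_{ij}|ij\ra\la ji|,
\end{equation}
where $A_{ij}=\la ij|J|ij\ra$, $B_{ij}=\la ii|J|jj\ra$ and $C_{ij}=\la ij|J|ji\ra$. These three matrices share their diagonal, and $B,C$ are Hermitian when $J$ is. The DUC twirling omits the third sum in \eqref{eq:X}, and the CDUC twirling omits the second.

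Partial transposition exchanges $B$ and $C$, so that
\begin{equation}\label{eq:blocks}
X(A,B,C)^\Gamma=X(A,C,B)\cong C\oplus\bigoplus_{i<j}\begin{pmatrix}A_{ij}&B_{ij}\\ B_{ji}&A_{ji}\end{pmatrix},
\end{equation}
with $C$ acting on $\operatorname{span}\{|ii\ra\}$. For the three twirlings of a channel, this gives
\begin{equation}\label{eq:PPT}
\begin{aligned}
\Phi_\DUC\text{ is PPT}&\iff |B_{ij}|^2\le A_{ij}A_{ji}\text{ for all }i\ne j,\\
\Phi_\CDUC\text{ is PPT}&\iff C\ge0,\\
\Phi_\DOC\text{ is PPT}&\iff\text{both conditions hold.}
\end{aligned}
\end{equation}

Our separability criterion is a variant of the result of Singh and Nechita for constant $A$ \cite[Section 3]{SN21}. A related decomposition appears in \cite{MG26}.

\begin{lemma}\label{lem:sep}
Let $\beta,\gamma\ge0$. If $\mathring B\ge-\beta I$, $\mathring C\ge-\gamma I$, and $A_{ij}\ge\beta+\gamma$ for all $i,j$, then $X(A,B,C)$ is separable.
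\end{lemma}

\begin{proof}
Let $\mathbb J\ge0$ be the all-ones matrix. Then $X(A,B,C)$ is the sum of the DUC twirling of $(\mathring B+\beta I)\otimes\mathbb J$, the CDUC twirling of $(\mathring C+\gamma I)\otimes\mathbb J$, and $\sum_{i,j}(A_{ij}-\beta-\gamma)|ij\ra\la ij|$. Each term is separable, since twirling is an average of local unitary conjugations.
\end{proof}

\subsection{Random channels}

Put $n=ds$. Let $G$ be an $n\times d$ matrix of independent standard complex Gaussian variables. Write $G=VR$, where $V$ is an isometry and $R$ is upper triangular with positive diagonal. For every fixed unitary $U$, the matrix $UG=(UV)R$ has the same law as $G$. Therefore \emph{$V$ is Haar-distributed and independent of $R$}.

The random channels $\Phi_\DUC$, $\Phi_\CDUC$, $\Phi_\DOC$ are the twirlings of $Z\mapsto(\mathrm{id}_d\otimes\Tr_s)(VZV^*)$. Split the columns of $V$ and $G$ into blocks $v_{ij},g_{ij}\in\CC^s$:
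\[
Ve_j=\sum_i e_i\otimes v_{ij},\qquad Ge_j=\sum_i e_i\otimes g_{ij}.
\]
The $g_{ij}$ are independent standard Gaussian vectors, and the parameters in \eqref{eq:X} are
\begin{equation}\label{eq:ABC}
A_{ij}=|v_{ij}|^2,\qquad B_{ij}=\la v_{jj},v_{ii}\ra,\qquad C_{ij}=\la v_{ji},v_{ij}\ra.
\end{equation}

We may take the matrices $G$ independent for different $d$. Indeed, by the second Borel--Cantelli lemma, a property of the $d$-th channel that holds almost surely for independent samples has summable failure probabilities. It then holds almost surely under every joint law.

\subsection{Moment bounds}

For a random variable $\xi$ and a deterministic $a$, we write $\xi\prec a$ if
\[
(\E|\xi|^p)^{1/p}\le K_p\,a\qquad\text{for all }p\ge1,
\]
where $K_p$ depends only on $p$, and not on $d$, $s$ or any index. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. We use two further standard facts.
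\begin{itemize}
\item[(M1)] If the $\xi_l\prec1$ are independent and centered and the $t_l$ are scalars, then $\sum_l t_l\xi_l\prec(\sum_l|t_l|^2)^{1/2}$. This follows from the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT97}.
\item[(M2)] Suppose that for each $d$ we have $O(d^2)$ variables $\xi\prec a$. Then for every fixed $\delta>0$, almost surely all of them satisfy $|\xi|\le d^\delta a$. Indeed, by Markov's inequality the failure probability is $O(d^{2-p\delta})$, which is summable for large $p$.
\end{itemize}

\section{PPT and EB properties of random DOC channels}\label{sec:DOC}

The first proposition is all that we need to know about $V$ in this section and the next.

\begin{proposition}\label{prop:entries}
For all $i,j$ we have
\begin{equation}\label{eq:size}
dA_{ij}-1\prec s^{-1/2},\qquad d\mathring B_{ij}\prec s^{-1/2},\qquad d\mathring C_{ij}\prec s^{-1/2}.
\end{equation}
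For $k\le d$ and distinct $i,j\le k$ we have
\begin{equation}\label{eq:couple}
nA_{ij}-|g_{ij}|^2\prec\sqrt{\frac{k+s}{d}},\qquad
nB_{ij}-\la g_{jj},g_{ii}\ra\prec\sqrt{\frac kd},\qquad
nC_{ij}-\la g_{ji},g_{ij}\ra\prec\sqrt{\frac kd}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{app:forms}.
\end{proof}

By \eqref{eq:size} and (M2), for every $\delta>0$ we have almost surely
\begin{equation}\label{eq:eta}
\eta:=\max_{i,j}\max\big\{|dA_{ij}-1|,\ d|\mathring B_{ij}|,\ d|\mathring C_{ij}|\big\}\le d^\delta s^{-1/2}.
\end{equation}

To use \eqref{eq:couple}, define Hermitian $d\times d$ matrices $W$ and $E$ by
\begin{equation}\label{eq:W}
W_{ii}=0,\qquad W_{ij}=\frac{\la g_{ji},g_{ij}\ra}{\sqrt s}\quad(i\ne j),\qquad dC=I+\frac{W}{\sqrt s}+E.
\end{equation}
The proposition gives $E_{ii}\prec s^{-1/2}$, and $E_{ij}\prec s^{-1}\sqrt{k/d}$ for distinct $i,j\le k$. Summing the squares,
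\begin{equation}\label{eq:E}
\|E^{[k]}\|_2^2\prec\frac{k^3}{ds^2}+\frac ks.
\end{equation}
The entries $W_{ij}$, $i<j$, involve disjoint pairs of Gaussian vectors, so they are independent. They are centered, have variance one, and satisfy $W_{ij}\prec1$ by (M1). Thus $W$ is a Wigner matrix for every $s$, and the classical semicircle law applies in the following form.

\begin{proposition}[Wigner]\label{prop:wigner}
Let $s=s(d)$ be arbitrary and let $d^{2/3}\le k=k(d)\le d$. Almost surely, the empirical spectral distribution of $W^{[k]}/\sqrt k$ converges in moments, and hence weakly, to the semicircle law on $[-2,2]$. Moreover, for every $\delta>0$, almost surely $\|W\|\le d^{1/2+\delta}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:wigner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
\emph{Item (1).} Take $k=\lfloor\sqrt d\rfloor$. For the $\lfloor k/2\rfloor$ pairs $(i,j)=(1,2),(3,4),\dots$ with $j\le k$, the events
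\[
\big\{|g_{ij}|^2<1,\ \ |g_{ji}|^2<1,\ \ |\la g_{jj},g_{ii}\ra|>3\big\}
\]
are independent and have a common probability $q=q(s)>0$. Since $(1-q)^{\lfloor k/2\rfloor}$ is summable in $d$, almost surely one of them occurs. By (M2), almost surely all the errors in \eqref{eq:couple} have modulus less than $1$. For such a pair, $n|B_{ij}|>2>\max\{nA_{ij},nA_{ji}\}$, which violates \eqref{eq:PPT}.

\smallskip

\emph{Item (2).} If $s\gtrsim d^\epsilon$, then $\eta\to0$ by \eqref{eq:eta}. Hence the $2\times2$ blocks in \eqref{eq:blocks}, multiplied by $d$, tend uniformly to the identity, and $\Phi_\DUC$ is PPT.

\smallskip

\emph{Item (3), and item (4) for $c<4$.} Assume $\limsup s/d<4$ and take
\[
k=\min\big\{d,\ s\lceil d^{2/3}\rceil\big\}\ge d^{2/3}.
\]
Since $s/k=\max\{s/d,\,1/\lceil d^{2/3}\rceil\}$, there is a constant $\kappa>0$ such that $\sqrt{s/k}\le2-2\kappa$ for large $d$. With $F=\sqrt{s/k}\,E^{[k]}$, equations \eqref{eq:W} and \eqref{eq:E} become
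\[
\sqrt{\frac sk}\,dC^{[k]}=\sqrt{\frac sk}\,I+\frac{W^{[k]}}{\sqrt k}+F,
\qquad
\frac{\|F\|_2^2}{k}\prec\frac{k}{ds}+\frac1k\le3d^{-1/3}.
\]
So $\|F\|_2^2/k\to0$ almost surely. By Proposition \ref{prop:wigner}, there is a constant $\alpha>0$ such that $W^{[k]}/\sqrt k$ almost surely has at least $\alpha k$ orthonormal eigenvectors with eigenvalue below $-2+\kappa$. If $C\ge0$, each such eigenvector $u$ satisfies $\la u,Fu\ra\ge\kappa$, and so $\|F\|_2^2/k\ge\alpha\kappa^2$. This is impossible for large $d$, and we conclude by \eqref{eq:PPT}.

\smallskip

\emph{Item (4) for $c>4$.} Whenever $s\ge d$, Proposition \ref{prop:wigner} and \eqref{eq:E} with $k=d$ give, for every $\delta>0$, almost surely
\begin{equation}\label{eq:norms}
\|W/\sqrt s\|\le d^\delta\sqrt{d/s},\qquad \|E\|\le\|E\|_2\le d^\delta\sqrt{d/s}.
\end{equation}
For $s\sim cd$, the matrix $Y=I+W/\sqrt s$ converges in moments to the semicircle law on $[1-2/\sqrt c,\,1+2/\sqrt c]$. So does $dC=Y+E$. Indeed, a telescoping sum and the Cauchy--Schwarz inequality give
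\[
\frac1d\big|\Tr(dC)^p-\Tr Y^p\big|\le p\,(\|Y\|+\|E\|)^{p-1}\frac{\|E\|_2}{\sqrt d}=O(d^{p\delta-1/2}),
\]
and we may take $\delta<1/(2p)$. The other $d^2-d$ eigenvalues of $dJ(\Phi)^\Gamma$ tend uniformly to $1$, as in item (2). The block $dC$ carries only a fraction $1/d$ of the eigenvalues, so $dJ(\Phi)^\Gamma$ converges in moments to $\delta_1$.

\smallskip

\emph{Item (5).} If $s\gtrsim d^{1+\epsilon}$, then \eqref{eq:norms} with $\delta<\epsilon/2$ gives $\|dC-I\|\to0$. Since also $\eta\to0$, both channels satisfy $\|dJ(\Phi)^\Gamma-I\|\to0$.

\smallskip

\emph{Item (6).} We have $\|\mathring B\|,\|\mathring C\|\le\eta$ and $A_{ij}\ge(1-\eta)/d$. If $s\gtrsim d^{2+\epsilon}$, then $d\eta\to0$ by \eqref{eq:eta}. Hence Lemma \ref{lem:sep} applies to all three channels with $\beta=\gamma=\eta$.
\end{proof}

\section{Compositions of DOC channels}\label{sec:PPT2}

The map with Choi matrix $X(A,B,C)$ acts by $\Phi(Z)_{ii}=\sum_jA_{ij}Z_{jj}$ and $\Phi(Z)_{ij}=B_{ij}Z_{ij}+C_{ij}Z_{ji}$ for $i\ne j$. Therefore, if $\Phi_1$ and $\Phi_2$ have parameters $(A,B,C)$ and $(A',B',C')$, then $\Phi_1\circ\Phi_2$ has parameters
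\begin{equation}\label{eq:comp}
A''=AA',\qquad B''_{ij}=B_{ij}B'_{ij}+C_{ij}C'_{ji},\qquad C''_{ij}=B_{ij}C'_{ij}+C_{ij}B'_{ji}\qquad(i\ne j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{Item (1)}, following \cite{SN22,NP24}. Fix $i<j$, let $m=\max\{|B_{ij}|,|C_{ij}|\}$, and define $m',m''$ in the same way. The $2\times2$ minors of $X(A,B,C)\ge0$ and $X(A,C,B)\ge0$ give
\[
m^2\le\min\{A_{ii}A_{jj},\,A_{ij}A_{ji}\},
\]
and likewise for $m'$. One of $B,C,B',C'$ is diagonal, so each sum in \eqref{eq:comp} has at most one nonzero term, and $m''\le mm'$.

Compress $X(A'',B'',C'')$ to $\operatorname{span}\{e_i,e_j\}^{\otimes2}$, and replace its diagonal entries at $|ii\ra$ and $|jj\ra$ by $A_{ij}A'_{ji}$ and $A_{ji}A'_{ij}$. Call the result $X^{(ij)}$. We have
\[
(A_{ij}A'_{ji})(A_{ji}A'_{ij})\ge(mm')^2,\qquad
A''_{ij}A''_{ji}\ge(A_{ii}A'_{ij})(A_{jj}A'_{ji})\ge(mm')^2.
\]
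By \eqref{eq:blocks}, both $X^{(ij)}$ and its partial transpose are positive semidefinite. For two qubits, this implies separability \cite{HHH96}. It remains to note that
\[
X(A'',B'',C'')=\sum_{i<j}X^{(ij)}+\sum_iA_{ii}A'_{ii}\,|ii\ra\la ii|.
\]

\emph{Item (2).} By \eqref{eq:eta}, almost surely $\eta\le1/3$ for both channels. Then \eqref{eq:comp} gives $A''_{ij}\ge4/(9d)$ for all $i,j$, and $|B''_{ij}|,|C''_{ij}|\le2/(9d^2)$ for $i\ne j$. Lemma \ref{lem:sep} applies with $\beta=\gamma=2/(9d)$.
\end{proof}

\section{Thresholds in the linear regime}\label{sec:linear}

For $s$ of order $d$, the bound \eqref{eq:E} does not exclude outlying eigenvalues of $C$. We exclude them by averaging over $R$ and applying Jensen's inequality. Tropp \cite{Tro12} used this idea to compare convex functions of Haar and Gaussian matrices. It works for our quadratic expressions because each off-diagonal entry involves two different columns.

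Let $H$ be the complex Wishart matrix with entries $H_{ij}=\la g_{jj},g_{ii}\ra/s$. We quote two classical bounds. For $s\ge d$ and fixed $\epsilon,N>0$, with probability $1-O(d^{-N})$,
\begin{equation}\label{eq:edges}
\|W\|\le(2+\epsilon)\sqrt d,\qquad \lambda_{\min}(H)\ge\big(1-\sqrt{d/s}\big)^2-\epsilon.
\end{equation}
The first holds for all Wigner matrices with uniformly bounded moments; see \cite[Definition 2.2 and Theorem 2.9]{BGK16}. For the second, see \cite[Section 7]{HT03}.

\begin{proposition}\label{prop:edge}
Let $s\ge d$, and let $\tau>2\limsup\sqrt{d/s}$ be a constant. Then almost surely $d\mathring B\ge-\tau I$ and $d\mathring C\ge-\tau I$.
\end{proposition}

\begin{proof}
We have $Ge_j=\sqrt n\,Vr_j$, where $r_j=Re_j/\sqrt n$. By Lemma \ref{lem:R}, the $r_j$ are independent and $\E r_j=\rho_je_j$, where $\rho_j=1+O(s^{-1/2})$ uniformly in $j$. They are also independent of $V$. Hence, for $i\ne j$ and any fixed $T\in\M{n}$,
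\[
\E\big[\la Ge_i,TGe_j\ra\,\big|\,V\big]=n\rho_i\rho_j\la Ve_i,TVe_j\ra.
\]
Taking $T=|a\ra\la b|\otimes I_s$ and writing $D=\diag(\rho_1,\dots,\rho_d)$, we obtain
\begin{equation}\label{eq:cond}
\E[\mathring H\mid V]=D(d\mathring B)D,\qquad \E[W/\sqrt s\mid V]=D(d\mathring C)D.
\end{equation}

Choose constants with $2\limsup\sqrt{d/s}<\tau_0<\tau_1<\tau$, and consider the convex function $f(Y)=\max\{0,-\lambda_{\min}(Y)-\tau_0\}$. Let $Y$ be either $\mathring H$ or $W/\sqrt s$. We have $\lambda_{\min}(\mathring H)\ge\lambda_{\min}(H)-\max_iH_{ii}$, and $H_{ii}-1\prec s^{-1/2}$ by (M1). So in both cases \eqref{eq:edges} gives $\PP(f(Y)>0)=O(d^{-N})$ for every $N$. Also $\E[f(Y)^2]\le\E\|Y\|_2^2\le d^2/s\le d$. The inequalities of Jensen and Cauchy--Schwarz now yield
\[
\sum_d\E f\big(\E[Y\mid V]\big)\le\sum_d\E f(Y)<\infty.
\]
Thus almost surely $\E[Y\mid V]\ge-\tau_1I$. By \eqref{eq:cond}, both $d\mathring B$ and $d\mathring C$ are at least $-\tau_1D^{-2}$, which is at least $-\tau I$ for large $d$.
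\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By \eqref{eq:eta}, almost surely $\min_{i,j}dA_{ij}\to1$. If $\liminf s/d>4$, we can take $\tau<1$ in Proposition \ref{prop:edge}. Lemma \ref{lem:sep} then applies to $\Phi_\DUC$ with $(\beta,\gamma)=(\tau/d,0)$, and to $\Phi_\CDUC$ with $(\beta,\gamma)=(0,\tau/d)$. Both channels are EB and hence PPT, so $\Phi_\DOC$ is PPT by \eqref{eq:PPT}. If $\liminf s/d>16$, we can take $\tau<1/2$, and the lemma applies to $\Phi_\DOC$ with $\beta=\gamma=\tau/d$.
\end{proof}

Together with Theorem \ref{thmA}(3), this shows that $4d$ is the sharp threshold for $\Phi_\DOC$ to be PPT, and for $\Phi_\CDUC$ to be PPT or EB. We do not determine whether $\Phi_\DOC$ is EB when $s\sim cd$ with $4<c\le16$.

\appendix

\section{Gaussian lemmas and proofs}\label{app}

\subsection{Quadratic forms}\label{app:forms}

We first recall the law of the triangular factor in $G=VR$.

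\begin{lemma}\label{lem:R}
The vectors $r_j=Re_j/\sqrt n$ are independent, $\E r_j$ is a positive multiple of $e_j$, and $|r_j-e_j|\prec\sqrt{j/n}$.
\end{lemma}

\begin{proof}
Condition on the first $j-1$ columns of $G$, and expand $Ge_j$ in an orthonormal basis beginning with $Ve_1,\dots,Ve_{j-1}$. The entries $R_{lj}$, $l<j$, are then independent standard Gaussians, and $R_{jj}$ is the norm of an independent standard Gaussian vector in $\CC^{n-j+1}$. This law does not depend on the conditioning, which proves the first two claims. For the third, $\sum_{l<j}|R_{lj}|^2\prec j$, while (M1) and $j\le n$ give
\[
|R_{jj}-\sqrt n|\le\frac{|R_{jj}^2-n|}{\sqrt n}\prec\frac{\sqrt n+j}{\sqrt n}\le2\sqrt j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:forms}
Let $T\in\M{n}$ be deterministic, with $\Tr T=0$ and $\|T\|_2\le\sqrt s$. Then
\begin{enumerate}
\item $n\la Vx,TVy\ra\prec\sqrt s\,|x|\,|y|$ for all deterministic $x,y\in\CC^d$;
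\item $\la Ge_i,TGe_j\ra-n\la Ve_i,TVe_j\ra\prec\sqrt{k/d}$ for all $i,j\le k\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By homogeneity, polarization, and splitting $T$ into its real and imaginary parts, we may assume that $x=y$ is a unit vector and $T=T^*$. Then $u=Vx$ is uniform on the unit sphere of $\CC^n$. Let $g$ be a standard Gaussian vector in $\CC^n$. Its direction is uniform and independent of its length, so
\[
\E|\la g,Tg\ra|^p=\E|g|^{2p}\;\E|\la u,Tu\ra|^p\ge n^p\,\E|\la u,Tu\ra|^p.
\]
The eigenvalues $t_l$ of $T$ sum to zero. In an eigenbasis of $T$ we therefore have $\la g,Tg\ra=\sum_lt_l(|g_l|^2-1)\prec\sqrt s$, by (M1).

(2) Since $Ge_j=\sqrt n\,Vr_j$, the difference equals
\[
n\la V(r_i-e_i),TVr_j\ra+n\la Ve_i,TV(r_j-e_j)\ra.
\]
As $V$ is independent of $R$, we may apply (1) conditionally on $R$. Lemma \ref{lem:R} gives $|r_i-e_i|\,|r_j|+|r_j-e_j|\prec\sqrt{k/n}$. Hence the difference is $\prec\sqrt s\,\sqrt{k/n}=\sqrt{k/d}$.
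\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entries}]
The matrices $T=(|a\ra\la b|-\delta_{ab}I_d/d)\otimes I_s$ satisfy the hypotheses of Lemma \ref{lem:forms}, and
\[
\la Ve_i,TVe_j\ra=\la v_{ai},v_{bj}\ra-\frac{\delta_{ab}\delta_{ij}}{d},\qquad
\la Ge_i,TGe_j\ra=\la g_{ai},g_{bj}\ra-\frac{\delta_{ab}}{d}\la Ge_i,Ge_j\ra.
\]
In view of \eqref{eq:ABC}, part (1) of the lemma gives \eqref{eq:size}, and part (2) gives the bounds on $B$ and $C$ in \eqref{eq:couple}. For $A_{ij}$ there is one additional term, namely $(|Ge_j|^2-n)/d$, which is $\prec\sqrt n/d=\sqrt{s/d}$ by (M1).
\end{proof}

\subsection{The semicircle law}\label{app:wigner}

We recall the textbook argument \cite[Section 2.1]{AGZ10}, to confirm that it is uniform in $s$.

\begin{proof}[Proof of Proposition \ref{prop:wigner}]
Fix $p$, and expand $m_p=k^{-1-p/2}\Tr(W^{[k]})^p$ as a sum over closed walks of length $p$ in the complete graph on $k$ vertices. Since $W_{ij}\prec1$, all the expectations and covariances of individual terms are bounded by a constant depending only on $p$.

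A walk contributes to $\E m_p$ only if it traverses each of its edges at least twice. It then visits at most $p/2+1$ vertices, and the walks visiting fewer contribute $o(1)$ in total. A walk with $p/2+1$ vertices goes around a plane tree, once in each direction along each edge, and its term has expectation $1$. Hence $\E m_p$ tends to the Catalan number $\operatorname{Cat}_{p/2}$ for even $p$, and to $0$ for odd $p$. These are the moments of the semicircle law.

A pair of walks contributes to $\operatorname{Var}m_p$ only if the walks share an edge and together traverse each of their edges at least twice. Their union is then connected and has at most $p$ edges. If it had $p+1$ vertices, it would be a tree with every edge traversed exactly twice. But a closed walk in a tree traverses each edge an even number of times, so the shared edge would be traversed at least four times. There are therefore at most $p$ vertices, and $\operatorname{Var}m_p=O(k^{-2})=O(d^{-4/3})$. This is summable in $d$, which gives almost sure convergence.

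Finally, for $k=d$ we have $\PP(\|W\|>d^{1/2+\delta})\le d^{1-2p\delta}\,\E m_{2p}$, which is summable for large $p$.
\end{proof}

\end{document}
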